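# Local minimizers of concave knapsack problems with several constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a separable concave function of $n$ variables subject to finite bounds and $m$ linear constraints. Global minimization is NP-hard for $m=1$, but Moré and Vavasis showed that in this case a local minimizer can be found in polynomial time if the terms are strictly concave and differentiable. We prove that if the terms are concave polynomials, of any degree and given by their full lists of coefficients, then an exact local minimizer can be found in polynomial time for every fixed $m$. The minimizer can be required to be no worse than a given feasible point. For quadratic terms the algorithm uses $n^{O(m^3)}$ arithmetic operations, comparisons and square roots, whatever the data. Some restriction on the terms is needed: for concave piecewise linear terms and a certain fixed $m$, it is PLS-hard to find a local minimizer no worse than a given point.

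*Key words:* Concave minimization, multidimensional knapsack problems, local minimizers, trust regions, polynomial time, PLS-hard.

## 1. Introduction

A system of $m$ subset sum equations $Ax=b$ has a solution in $\{0,1\}^n$ exactly when the optimal value of

$$\min\Big\{\sum_{i=1}^n x_i(1-x_i):\ Ax=b,\ 0\le x_i\le 1\Big\} \tag{1.1}$$

is zero. Global minimization of (1.1) is therefore NP-hard already for $m=1$ (Sahni [1974]). This is a special case of the concave knapsack problem with $m$ constraints,

$$\min\Big\{q(x)=\sum_{i=1}^n q_i(x_i):\ x\in\Omega\Big\},\qquad \Omega=\{x:\ Ax=b,\ l\le x\le u\}, \tag{1.2}$$

where $A$ has $m$ rows, the bounds are finite, and $q_i$ is concave on $[l_i,u_i]$.

Moré and Vavasis [1991] showed that local minimization is easy for $m=1$. For strictly concave differentiable $q_i$, their algorithm takes $O(n\log n)$ operations and $O(\log n)$ evaluations of each derivative. Vavasis [1992a] extended it to indefinite separable quadratics, again with one constraint.

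The method of Moré and Vavasis sorts the variables by their position relative to a single Lagrange multiplier, and with two multipliers there is no such order. For convex quadratics this obstacle is not essential, since Megiddo and Tamir [1993] solve the separable problem with any fixed number of constraints in linear time. For concave quadratics we know of no earlier polynomial algorithm even for $m=2$.

Results for general quadratic programs are mostly negative. Finding a local minimizer over a polytope is NP-hard (Ahmadi and Zhang [2022]), and finding a Karush–Kuhn–Tucker point is CLS-complete (Fearnley, Goldberg, Hollender and Savani [2023]). Ahmadi and Zhang asked for classes in which local minimization is easier than global minimization. Kontogiannis, Pagourtzis and Panageas [2026] recently showed that programs with one negative eigenvalue form such a class, and that two negative eigenvalues lead to hardness. In (1.1) all $n$ eigenvalues are negative.

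Our main result, Theorem 4.2, is that **if the $q_i$ are concave polynomials, then an exact local minimizer of (1.2) can be found in polynomial time for every fixed $m$.** The polynomials are given by their full lists of coefficients, and their degrees need not be bounded. The algorithm accepts any feasible starting point and returns a local minimizer which is at least as good. It can also be made to return a local minimizer that is nearly optimal in the global sense. The exponent in the running time is $O(m^3)$, so this is a complexity result and not a practical method.

Section 2 contains the structural theorem behind the algorithm. We measure distances with the curvature of $q$, and show that a sequence of nearly optimal points which moves in short steps cannot travel far, however many steps it takes. The ratio of distance to step length does not depend on $A$, $b$ or the bounds.

Sections 3 and 4 turn this theorem into a trust region method. Once an iterate is nearly optimal in its trust region, no descent with shorter steps can leave that region. This plays the role that proximity theorems have in scaling methods for convex problems (Hochbaum and Shanthikumar [1990]).

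Section 5 shows that concavity alone does not suffice. For a certain fixed $m$ and concave terms with at most three linear pieces, it is PLS-hard to find a local minimizer no worse than a given point.

## 2. Structure of minimizers and near-minimizers

We assume that $\Omega\ne\emptyset$, $m\ge1$, $n\ge2$, and $l_i<u_i$ for all $i$. We write $q^*$ for the global minimum of (1.2). A coordinate $x_i$ is *interior* if $l_i<x_i<u_i$. A vertex of $\Omega$ has at most $m$ interior coordinates.

The property of polynomials that we need is that their curvature cannot be concentrated in a small part of an interval. Let $\kappa\ge1$ be an integer. A concave differentiable function $q_i$ is *$\kappa$-regular* if, on every interval $[s,t]\subset[l_i,u_i]$ with $s<t$, the derivative $q_i'$ is Lipschitz with constant

$$\kappa\,\frac{q_i'(s)-q_i'(t)}{t-s}. \tag{2.1}$$

Affine functions and concave quadratics are 1-regular. A concave polynomial of degree at most $p$, where $p\ge 1$, is $p^2$-regular. Indeed, Markov's inequality states that a polynomial $P$ of degree at most $p$ satisfies $\max|P'|\le 2p^2\max|P|/(t-s)$ on $[s,t]$ (see Borwein and Erdélyi [1995]). We apply it to $P=q_i'-\frac12(q_i'(s)+q_i'(t))$, which is monotone.

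In Sections 2 to 4 all the $q_i$ are $\kappa$-regular. Define

$$\delta_i(s,t)=\Big|\int_s^t|q_i''|^{1/2}\Big|,\qquad \beta_i(s,t)=(t-s)\big(q_i'(s)-q_i'(t)\big),\qquad W_i=\beta_i(l_i,u_i),$$

and let $d(x,y)=\max_i\delta_i(x_i,y_i)$. The function $d$ is a continuous pseudometric. The analysis uses $d$, while the algorithm uses only the $\beta_i$.

**Lemma 2.1.** *Let $s,t\in[l_i,u_i]$.*

(1) $\delta_i(s,t)^2\le\beta_i(s,t)\le\kappa\,\delta_i(s,t)^2$.

(2) $q_i(t)\le q_i(s)+q_i'(s)(t-s)-\delta_i(s,t)^2/(2\kappa)$.

(3) *If $h_i$ is $q_i$ minus its chord over $[l_i,u_i]$, then $0\le h_i\le W_i$ and $|h_i'|\le W_i/(u_i-l_i)$.*

(4) *The function $q_i$ is affine if $W_i=0$, and strictly concave otherwise.*

**Proof.** Let $\ell=|t-s|$ and $\mu=|q_i'(s)-q_i'(t)|$. In (1) and (2) we may assume that $\mu>0$. The first inequality in (1) is the Cauchy–Schwarz inequality. Since $|q_i''|\le\kappa\mu/\ell$ almost everywhere between $s$ and $t$, we have $\mu\le(\kappa\mu/\ell)^{1/2}\delta_i(s,t)$, which is the second.

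The difference $q_i(s)+q_i'(s)(t-s)-q_i(t)$ is the integral of $|q_i'(s)-q_i'(\cdot)|$ over the interval between $s$ and $t$. The integrand equals $\mu$ at $t$ and has Lipschitz constant $\kappa\mu/\ell$. The integral is therefore at least $\mu\ell/(2\kappa)$, and (2) follows from (1).

Part (3) holds because the slope of the chord lies between $q_i'(u_i)$ and $q_i'(l_i)$.

For (4), suppose that $q_i'$ is constant on a maximal interval $[s,t]$ with $s<t$ and, say, $t<u_i$. On $[s,t+\varepsilon]$ the derivative drops by a positive amount, all of it within $[t,t+\varepsilon]$. Then (2.1) gives $1\le\kappa\varepsilon/(t+\varepsilon-s)$, which is false for small $\varepsilon$. □

The next result adapts Theorem 2.1 of Moré and Vavasis [1991] to the presence of affine terms.

**Theorem 2.2.** *Let $x\in\Omega$ and $F=\{y\in\Omega:\nabla q(x)^{\mathrm T}(y-x)\le0\}$. Then $x$ is a local minimizer if and only if every $y\in F$ satisfies*

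$$\nabla q(x)^{\mathrm T}(y-x)=0,\qquad y_i=x_i\ \text{ whenever } W_i>0. \tag{2.2}$$

*If $y\in F$ violates (2.2), then $q<q(x)$ on the segment $(x,y]$.*

**Proof.** The last assertion follows from concavity and Lemma 2.1(4), and it shows that (2.2) is necessary.

Now assume (2.2) for all $y\in F$. Write a point $y\in\Omega$ as a convex combination of vertices, and let $\alpha$ be the weight of the vertices outside $F$. Let $e$ be the largest value of $|y_i-x_i|$ with $W_i>0$, or zero if there is no such $i$. There are constants $c_1,c_2>0$, independent of $y$, such that $\nabla q(x)^{\mathrm T}(y-x)\ge c_1\alpha$ and $e\le c_2\alpha$. Hence $q(y)-q(x)\ge(c_1/c_2)e-o(e)$, which is nonnegative near $x$. □

We now define a way of rounding a feasible point to a vertex. It combines the linearization step of Frank and Wolfe [1956] with the replacement of concave terms by their chords, which is familiar from duality gap estimates (see, for example, Udell and Boyd [2016]).

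Let $c_i$ be the slope of the chord of $q_i$ over $[l_i,u_i]$. Given $x\in\Omega$ and an index set $S$, put $w_i=c_i$ for $i\in S$ and $w_i=q_i'(x_i)$ for $i\notin S$. Consider the face of $\Omega$ obtained by fixing $y_i=x_i$ for each $i\notin S$ such that $x_i$ is at a bound. Let $R(x,S)$ be the lexicographically least minimizer of $w^{\mathrm T}y$ on this face. It is a vertex of $\Omega$. Finally, let $E(S)=\sum_{i\in S}W_i$.

**Lemma 2.3.** *If $v=R(x,S)$, then $q\le q(x)+E(S)$ on the segment $[x,v]$, and*

$$\delta_i(x_i,v_i)^2\le2\kappa\big(q(x)-q(v)+E(S)\big),\qquad i\notin S.$$

**Proof.** Use Lemma 2.1(3) for $i\in S$ and Lemma 2.1(2) for $i\notin S$. For every $y\in\Omega$ this gives

$$q(y)-q(x)\le w^{\mathrm T}(y-x)+E(S)-\frac1{2\kappa}\sum_{i\notin S}\delta_i(x_i,y_i)^2 .$$

Both claims follow because $w^{\mathrm T}(y-x)\le0$ on $[x,v]$. □

Rounding has few possible outcomes as long as the coordinates outside $S$ do not pass from one bound to the other. Let

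$$N=(2n+1)^{2m}.$$

**Lemma 2.4.** *Fix $S$, and fix $z_i\in\{l_i,u_i\}$ for each $i\notin S$. There are at most $N$ vertices $v$ of the form $R(x,S)$ such that $v_i=z_i$ for all but at most $m$ indices $i\notin S$.*

**Proof.** A vertex is determined by the status (lower, interior or upper) of each coordinate. Outside $S$ the number of possible patterns is at most

$$\sum_{j=0}^m2^j\binom nj\le(2n+1)^m. \tag{2.3}$$

The vector $v_S$ is the lexicographically least solution of the linear program

$$\min\Big\{\sum_{i\in S}c_iy_i:\ A_Sy=A_Sv_S,\ l_S\le y\le u_S\Big\}.$$

It is thus the unique solution when $c_i$ is replaced by $c_i+\varepsilon^i$ with $\varepsilon>0$ small, and one $\varepsilon$ serves for all the finitely many $v$. Let $a_i$ be column $i$ of $A$. By strict complementarity (see Schrijver [1986]), there is a $\lambda\in\mathbb R^m$ such that, for $i\in S$, the number $c_i+\varepsilon^i-a_i^{\mathrm T}\lambda$ is positive, zero or negative according as $v_i$ is lower, interior or upper.

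These affine functions of $\lambda$ do not depend on $v$. The number of sign vectors of at most $n$ affine functions on $\mathbb R^m$ is bounded by (2.3) (see Edelsbrunner [1987]), and the lemma follows. □

The following theorem is the basis of the algorithm. In the language of David and Semmes [1997], it says that the points with value at most $q^*+r^2$ form a uniformly disconnected set at scales $r$ and above. Let

$$\Gamma=8\kappa(5\kappa nN)^{m+1}.$$

**Theorem 2.5.** *Let $r>0$. If $x^0,\dots,x^J\in\Omega$ satisfy $q(x^j)\le q^*+r^2$ and $d(x^{j-1},x^j)\le r$ for all $j$, then $d(x^0,x^J)\le\Gamma r$.*

**Proof.** Let $s=4\kappa r$. A *chain* is a finite nonempty sequence of vertices with values at most $q^*+r^2$ and consecutive distances at most $s$. It is a *$k$-chain* if there are $k$ coordinates which are interior at every member of the chain. Put

$$t_k=2s(5\kappa nN)^{m+1-k}.$$

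We prove, by downward induction on $k$, that every $k$-chain has diameter at most $t_k-2s$. This is vacuous for $k=m+1$. So let $0\le k\le m$, consider a $k$-chain, and write $t=t_{k+1}$.

Suppose that coordinate $i$ takes both of its bounds along the chain. Choose two members at which it takes opposite bounds and between which it is interior. The members strictly between them, if there are any, form a $(k+1)$-chain. Hence

$$\delta_i(l_i,u_i)\le(t-2s)+2s=t.$$

Let $S=\{i:\delta_i(l_i,u_i)\le t\}$. We have shown that for each $i\notin S$ there is a bound $z_i$ such that coordinate $i$ is always either interior or equal to $z_i$.

Now round each member $x$ of the chain to $v=R(x,S)$. For $i\notin S$ we have $v_i=z_i$ unless $x_i$ is interior. By Lemma 2.4, at most $N$ distinct vertices $v$ occur. Since $E(S)\le n\kappa t^2$ and $q(v)\ge q^*$, Lemma 2.3 gives

$$\delta_i(x_i,v_i)^2\le2\kappa(r^2+n\kappa t^2)\le4n\kappa^2t^2,\qquad i\notin S.$$

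For $i\in S$ we have $\delta_i(x_i,v_i)\le t$. Therefore $d(x,v)\le2\kappa nt$.

Consecutive rounded points are at distance at most $s+4\kappa nt$. After loops are removed, any two rounded points are joined by at most $N-1$ such steps. The diameter of the chain is thus at most

$$(N-1)(s+4\kappa nt)+4\kappa nt\le5\kappa nNt-2s=t_k-2s,$$

where we used $t\ge2s$. This completes the induction.

Finally, replace each $x^j$ by $R(x^j,\emptyset)$. By Lemma 2.3 this does not increase the value, and it moves the point by at most $(2\kappa)^{1/2}r$. Since $r+2(2\kappa)^{1/2}r\le s$, the result is a 0-chain. Hence $d(x^0,x^J)\le t_0=\Gamma r$. □

The theorem does not survive the addition of one convex term, as the function $x_2^2-x_1^2$ with the constraint $x_1=x_2$ shows. Nor does it have an analogue for piecewise linear terms. If we minimize $\sum\min\{x_i,1-x_i\}$ on $[0,1]^3$ subject to $\sum x_i=\frac32$, then a coordinate can move continuously from 0 to 1 through global minimizers.

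## 3. An algorithm for the concave knapsack problem with several constraints

The algorithm proceeds in stages, each with its own tolerance $\tau$. Let

$$K=16\kappa\Gamma^2,\qquad S(\tau)=\{i:\ W_i\le\tau/(4n)\}.$$

A *trust region* $T(x,\tau)$ is a product of intervals $[l_i',u_i']\subset[l_i,u_i]$ containing $x_i$. We require each endpoint $e$ of the $i$th interval to satisfy $\beta_i(x_i,e)\le K\tau$. Unless $e$ is the corresponding original bound, we also require $\beta_i(x_i,e)\ge K\tau/2$. Such endpoints exist by continuity, and $l_i'<u_i'$.

By Lemma 2.1(1), for $y\in\Omega$,

$$d(x,y)\le2\Gamma\sqrt\tau\ \Longrightarrow\ y\in T(x,\tau)\ \Longrightarrow\ d(x,y)\le\sqrt{K\tau}. \tag{3.1}$$

The same lemma and the triangle inequality give

$$\beta_i(l_i',u_i')\le4\kappa K\tau. \tag{3.2}$$

If all $W_i$ vanish then (1.2) is a linear program, so we assume that some $W_i>0$.

**Algorithm TR.** Let $x^0\in\Omega$ be given. Set $\tau=\max_iW_i$. Compute a feasible point with value at most $q^*+\tau$, and let $x$ be the better of this point and $x^0$.

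1. Compute $y\in\Omega\cap T(x,\tau)$ whose value is within $\tau/2$ of the minimum of $q$ on this set.
2. If $q(y)\le q(x)-\tau/2$, set $x:=R(y,S(\tau))$ and go to step 1. Otherwise the current stage ends.
3. Let $W$ be the largest $W_i$ with $W_i\le K\tau$, or zero if there is none. If $W>0$, set $\tau:=\min\{\tau/K,\ 4nW\}$ and begin a new stage at step 1.
4. Set $x:=R(x,S(0))$. Halt if $x$ is a local minimizer. Otherwise replace $x$ by a point $y\in F$ that violates (2.2), and repeat step 4.

The term $4nW$ in step 3 skips ranges of tolerances that are far from every $W_i$. This makes the number of stages independent of the data.

The *trajectory* of the algorithm consists of the accepted jumps from $x$ to $y$ in step 2, together with the line segments traversed by all roundings and by the replacements in step 4. Since $E(S(\tau))\le\tau/4$, Lemma 2.3 shows that the segment in step 2 has values at most $q(x)-\tau/4$. Since $E(S(0))=0$, the value on a segment in step 4 never exceeds the value at its start. Thus the trajectory after any iterate $x$ has values at most $q(x)$.

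**Lemma 3.1.** *Suppose that a stage with tolerance $\tau$ ends at $\bar x$. Then every later point $z$ of the trajectory satisfies*

$$d(\bar x,z)\le\Gamma\sqrt\tau,\qquad q(z)\ge q(\bar x)-\tau.$$

**Proof.** Let $T$ be the last trust region of the stage, and let $q_T$ be the minimum of $q$ on $\Omega\cap T$. The test in step 2 failed, so $q(\bar x)\le q_T+\tau$.

Later tolerances are at most $\tau/K$, so by (3.1) later jumps have length at most $\sqrt\tau$. By subdividing the segments we obtain a sequence $\bar x=z^0,z^1,\dots,z^J=z$ in $\Omega$, with steps at most $\sqrt\tau$ and values at most $q_T+\tau$.

Assume that $z^0,\dots,z^j$ are within $\Gamma\sqrt\tau$ of $\bar x$. Then $z^{j+1}$ is within $2\Gamma\sqrt\tau$ of $\bar x$, so all these points lie in $T$ by (3.1). Apply Theorem 2.5, with $r=\sqrt\tau$, to the problem whose bounds are those of $T$. It gives $d(\bar x,z^{j+1})\le\Gamma\sqrt\tau$. By induction this bound holds for $z$. In particular $z\in T$, and so $q(z)\ge q_T\ge q(\bar x)-\tau$. □

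**Theorem 3.2.** *If the $q_i$ are $\kappa$-regular, then Algorithm TR halts at a vertex $x^*$ which is a local minimizer of (1.2) and satisfies $q(x^*)\le q(x^0)$. Step 1 is executed at most $(3n+1)(4K+1)$ times, and step 4 at most $N$ times.*

**Proof.** Each accepted step lowers $q$ by at least a quarter of the current tolerance. The first stage therefore has at most four accepted steps.

Now suppose that a stage with tolerance $\tau$ has ended, and let $W$ be chosen in step 3. If the next tolerance is $\tau/K$, then Lemma 3.1 allows at most $4K$ accepted steps in the next stage.

Otherwise the next tolerance is $4nW$, or $W=0$ and the algorithm enters step 4. In both cases the roundings that follow use the set $S=\{i:W_i\le K\tau\}$. For $i\notin S$,

$$\delta_i(l_i,u_i)\ge(W_i/\kappa)^{1/2}>4\Gamma\sqrt\tau.$$

By Lemma 3.1, such a coordinate takes at most one of its bounds on the rest of the trajectory. The vertices produced by these roundings have at most $m$ interior coordinates, so Lemma 2.4 applies to them. They are distinct because their values decrease strictly. Hence there are at most $N\le4K$ of them.

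It remains to count the stages. After a value $W>0$ is first chosen in step 3, the next three tolerances are at most $4nW$, $4nW/K$ and $4nW/K^2$. Since $K>4n$, the third of these satisfies $K\tau<W$. Thus each value is chosen at most three times, and there are at most $3n+1$ stages. □

## 4. Implementation

The roundings, and the test of Theorem 2.2, require $O(n)$ linear programs with bounds and at most $m+1$ other constraints. Each can be solved in $n^{O(m)}$ operations. After adding slack variables and removing dependent equations, perturb the $i$th cost symbolically by $\varepsilon^i$ and enumerate the bases. For each basis the signs of the reduced costs determine the nonbasic variables. Any resulting point that is feasible is the lexicographically least minimizer.

Step 1 requires approximate global minimization with the constraints satisfied exactly. We use dynamic programming, as Vavasis [1992b] does for quadratic problems with one constraint. A preliminary change of coordinates makes the cost independent of $A$ and of the linear part of $q$.

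**Lemma 4.1.** *Let $0<\varepsilon\le1$ and $W=\max_iW_i$. A point $x\in\Omega$ with $q(x)\le q^*+\varepsilon W$ can be computed with $(n/\varepsilon)^{O(m)}$ arithmetic operations, comparisons, and evaluations of the $q_i$ and $q_i'$.*

**Proof.** Up to a constant, $q(x)=c^{\mathrm T}x+\sum h_i(x_i)$, with $h_i$ as in Lemma 2.1(3). Let $\gamma$ be the minimum of $c^{\mathrm T}x$ on $\Omega$. Every global minimizer of $q$ lies in

$$\Omega'=\{x\in\Omega:\ c^{\mathrm T}x\le\gamma+nW\}.$$

Minimize and maximize each coordinate over $\Omega'$, and let $\hat x$ be the average of the $2n$ solutions. Replace the bounds by the ranges just found, remove the constant coordinates, and rescale the others to $[0,1]$. In the new coordinates:

- $1/(2n)\le\hat x_i\le1-1/(2n)$;
- $|h_i'|\le W$;
- $c^{\mathrm T}x\ge c^{\mathrm T}\hat x-nW$ for all feasible $x$.

Remove dependent equations and choose a basis $B$ whose determinant has the largest absolute value. By Cramer's rule the equations can be written as $Gx=g$, with $G_B=I$ and all entries of $G$ in $[-1,1]$. Subtracting a combination of the equations from the objective, we may assume that $c_B=0$.

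For $i\notin B$, let $e$ be the vector with $Ge=0$ whose only nonzero nonbasic component is $e_i=1$. Then $\|e\|_\infty=1$, so both points $\hat x\pm e/(2n)$ are feasible. Hence $|c_i|\le2n^2W$. Each term $f_i(x_i)=c_ix_i+h_i(x_i)$ therefore has Lipschitz constant $3n^2W$. Write $f=\sum f_i$.

Let $M=\lceil30n^5/\varepsilon\rceil$, and obtain $\tilde G$ by rounding the entries of $G$ to multiples of $1/M$. Compute a minimizer $y$ of $f$ subject to

$$y_i\in\{0,1/M,\dots,1\},\qquad\|\tilde Gy-g\|_\infty\le2n/M.$$

The partial sums of $\tilde Gy$ take at most $(2nM^2+1)^m$ values, so dynamic programming finds $y$ within the stated bound. A global minimizer, rounded to the grid, is one of the candidates. Thus $f(y)$ exceeds the global minimum of $f$ by at most $3n^3W/M$.

We have $\|Gy-g\|_\infty\le3n/M$. Add $g-Gy$ to the basic components of $y$ to obtain $y'$ with $Gy'=g$. Set

$$x=(1-\alpha)y'+\alpha\hat x,\qquad\alpha=6n^2/M.$$

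The point $y'$ violates the bounds by at most $3n/M=\alpha/(2n)$, so $x$ is feasible. Also $\|x-y\|_\infty\le9n^2/M$, so $f(x)\le f(y)+27n^5W/M$. The total error is at most $30n^5W/M\le\varepsilon W$. □

By (3.2), step 1 is carried out by applying Lemma 4.1 on $\Omega\cap T(x,\tau)$ with $\varepsilon=1/(8\kappa K)$. The initialization uses $\varepsilon=1$. We can now prove the main result.

**Theorem 4.2.** *Let the data of (1.2) and a point $x^0\in\Omega$ be rational. Let each $q_i$ be a polynomial which is concave on $[l_i,u_i]$ and is given by its full list of rational coefficients. Let $L$ be the length of the input.*

(1) *A local minimizer $x^*$ with $q(x^*)\le q(x^0)$ can be computed in time $L^{O(m^3)}$.*

(2) *If the $q_i$ have degree at most two, then $n^{O(m^3)}$ arithmetic operations, comparisons and square roots suffice, also for real data.*

**Proof.** We may take $\kappa\le L^2$ in (1) and $\kappa=1$ in (2). Since $K=\kappa^{O(m)}n^{O(m^2)}$, Theorem 3.2 and Lemma 4.1 bound the number of operations and evaluations by $\kappa^{O(m^2)}n^{O(m^3)}$, apart from the construction of the trust regions.

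For a quadratic, $\beta_i(s,t)=|q_i''|(t-s)^2$. An endpoint of a trust region then takes at most one square root, which proves (2).

For (1), note that the center $x$ of a trust region is either the initial point or a vertex of $\Omega$. Each tolerance is obtained from some $W_i$ or $4nW_i$ by at most $3n$ divisions by $K$. Thus $x$ and $\tau$ have polynomial length.

The function $\beta_i(x_i,\cdot)$ is monotone on each side of $x_i$ and has a Lipschitz constant of polynomial length. If its value at a bound exceeds $K\tau$, bisection finds a rational point with value in $[K\tau/2,K\tau]$ in polynomially many steps. The linear programs and the dynamic program then involve only numbers of polynomial length. □

Starting from the point supplied by Lemma 4.1 gives a local and a global guarantee together.

**Corollary 4.3.** *Under the assumptions of Theorem 4.2, let $m$ be fixed and $0<\varepsilon\le1$. A local minimizer with value at most $q^*+\varepsilon\max_iW_i$ can be computed in time polynomial in $L$ and $1/\varepsilon$.* □

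For problem (1.1) the error is at most $2\varepsilon$.

Theorem 4.2 covers inequality constraints, because slack variables have affine costs. It also covers concave quadratics whose Hessian is $D-C^{\mathrm T}C$, where $D$ is diagonal and nonpositive and the given rational matrix $C$ has a fixed number of rows. In that case we add the variables $y=Cx$.

## 5. Piecewise linear problems

We now show that Theorem 4.2 does not extend to concave piecewise linear terms, unless every problem in the class PLS of Johnson, Papadimitriou and Yannakakis [1988] can be solved in polynomial time. The notation of this section is independent of Sections 2 to 4.

Elsässer and Tscheuschner [2011] proved that the following problem is PLS-complete. Given a graph of maximum degree five with nonnegative integer edge weights, find a cut whose weight cannot be increased by moving one node.

Let the nodes be $1,\dots,\nu$, and let $N[v]$ consist of $v$ and its neighbors. For $z\in\{0,1\}^\nu$, let $E_v(z)$ be $z_v$ minus the weight of the cut edges at $v$. Then $E=\sum E_v$ is $\sum z_v$ minus twice the weight of the cut, so changing one $z_v$ changes $E$ by an odd integer.

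For an assignment $\sigma$ to $N[v]$, let $a_v(\sigma)$ be the value of $z_v$ that gives the smaller $E$ when the neighbors of $v$ agree with $\sigma$. Call $z$ *stable* if $z_v=a_v(z)$ for all $v$. A stable $z$ is a locally maximal cut.

**Variables.** Each node $v$ has three *groups*: a flag group $F_v$ and a cost group $C_v$, both with scope $N[v]$, and a bit group $B_v$ with scope $\{v\}$. For each group $g$ and each assignment $\sigma$ to its scope there is a variable $x_{g\sigma}\in[0,1]$. Let $U(v)$ be a list, beginning with $F_v$, of the at most 13 groups whose scope contains $v$.

A *pointer* is a pair $\pi=(v,a)$ with $a\in\{0,1\}$. It has variables $p_\pi\in[0,1]$ and $s_\pi\in[0,13]$. It also has a *copy* $w_{\pi g\sigma}\in[0,1]$ of each $x_{g\sigma}$ with $g\in U(v)$, except that for $g=F_v$ only the $\sigma$ with $a_v(\sigma)=a$ are copied.

Write $y_{g\sigma}=x_{g\sigma}+\sum_\pi w_{\pi g\sigma}$. For $1\le j\le13$, let $M_j$ be the sum of all copies $w_{(v,a)g\sigma}$ such that $g$ is the $j$th group of $U(v)$. The intention is that a descent transfers the groups of $U(v)$ to their copies one at a time, changes $z_v$ to $a$, and transfers them back.

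**Constraints.** Consider four families of equations:

$$\sum_\sigma y_{g\sigma}=1\quad\text{for each group } g, \tag{5.1}$$

$$\sum_{\sigma:\,\sigma_u=1}y_{g\sigma}=y_{B_u1}\quad\text{for each } g \text{ and each } u \text{ in its scope}, \tag{5.2}$$

$$\sum_\sigma w_{\pi F_v\sigma}=p_\pi\quad\text{for each }\pi=(v,a), \tag{5.3}$$

$$s_\pi+\sum_{g,\sigma}w_{\pi g\sigma}=13p_\pi\quad\text{for each }\pi. \tag{5.4}$$

These are too many to impose, so we compress them. Each variable occurs in a bounded number of rows. Hence there is an absolute constant $k$ such that, for every $v$, at most $k$ rows of any family involve the $x_{g\sigma}$ with $g\in U(v)$, the variables of the two pointers at $v$, and any one further variable.

Let $D$ be an absolute integer bound on the sum of the absolute values of the coefficients and the constant term in a row of (5.1) or (5.2). Let $R$ bound the number of rows in a family, and set

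$$H=4^kD+2,\qquad\theta=\big(4DRH^{(2k+1)R}\big)^{-1}.$$

For each family, with residuals $\rho_1,\rho_2,\dots$ (left side minus right side), we impose only

$$\sum_rH^{jr}\rho_r=0,\qquad j=1,\dots,2k+1. \tag{5.5}$$

We also impose

$$M_j\le1\ \ (1\le j\le13),\qquad\sum_\pi p_\pi=M_1,\qquad\sum_{g,\sigma}y_{g\sigma}=3\nu,\qquad\sum_{v,\sigma}y_{F_v\sigma}=\nu. \tag{5.6}$$

The number of constraints is an absolute constant. The first part of the next lemma is the usual argument for the neighborliness of cyclic polytopes.

**Lemma 5.1.** *Let a family satisfy (5.5), and let $T$ be a set of at most $k$ of its rows.*

(1) *If the residuals outside $T$ are all nonnegative, or all nonpositive, then every residual is zero.*

(2) *If each $\rho_r$ with $r\notin T$ is within $D\theta$ of an integer $n_r$ with $|n_r|\le D$, then these integers are zero.*

**Proof.** Let $\omega_r=H^r\prod_{t\in T}(H^r-H^t)^2$. This is a positive integer for $r\notin T$, and (5.5) gives $\sum_{r\notin T}\omega_r\rho_r=0$.

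In case (1) the residuals outside $T$ therefore vanish. Those in $T$ then vanish because Vandermonde matrices are nonsingular.

In case (2) the integer $\sum_{r\notin T}\omega_rn_r$ has absolute value less than one, so it is zero. For $r>r'$ outside $T$ and $t\in T$ we have $|H^r-H^t|\ge\frac12|H^{r'}-H^t|$, and so $\omega_r\ge4^{-k}H^{r-r'}\omega_{r'}$. Thus $\omega_r$ exceeds $D$ times the sum of the earlier weights, and there can be no last $r$ with $n_r\ne0$. □

**Penalty.** Let $\varphi(t)=\min\{\operatorname{dist}(t,\mathbb Z),\theta\}$. This function is subadditive, and on $[0,1]$ it is concave with three pieces. For a vector $t$, let $\Phi(t)=\sum\varphi(t_i)-\varphi(\sum t_i)\ge0$. Then $\Phi(t)=0$ if and only if

(a) at most one component of $t$ is not an integer, or

(b) $t=\bar t+\xi$, where $\bar t$ is integral, $\sum|\xi_i|\le\theta$, and $\xi\ge0$ or $\xi\le0$.

Sufficiency is clear. Conversely, suppose that $\Phi(t)=0$ and that two components are not integers. Then $\sum\varphi(t_i)\le\theta$ forces $\varphi(t_i)=|\xi_i|$ for all $i$, where $\xi_i$ is the deviation of $t_i$ from the nearest integer. Hence $\sum|\xi_i|=|\sum\xi_i|$, which is (b).

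Let $Z$ be the set of feasible points at which the nonnegative function

$$\Pi=\Phi(x)+\Phi(p)+\sum_{j=1}^{12}\min\{1-M_j,\ M_{j+1}\}$$

vanishes. By (a) and (b), at a point of $Z$,

$$\sum_\sigma x_{g\sigma}=1\ \Longrightarrow\ \text{all } x_{g\sigma} \text{ of the group } g \text{ are integers}. \tag{5.7}$$

**Costs.** We define a linear function $f$. The coefficient $\gamma_{g\sigma}$ of $x_{g\sigma}$ is $40\nu E_v(\sigma)$ for $g=C_v$, and zero for $g=B_v$. For $g=F_v$ it is $v$ if $\sigma_v\ne a_v(\sigma)$, and $-v$ otherwise. The coefficient of $w_{(v,a)g\sigma}$ is $\gamma_{g\sigma}-v$ if $\sigma_v\ne a$, and $\gamma_{g\sigma}+v$ otherwise. The other variables have coefficient zero. Note that the copies counted in $M_1$ have coefficient zero.

Call a point of $Z$ *simple* if $M_1>0$, all of (5.1)–(5.4) hold, and only one pointer has nonzero variables.

**Lemma 5.2.** *A simple point is not a local minimizer of $f$ on $Z$.*

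**Proof.** Let $\pi=(v,a)$ be the pointer. By (5.7) the groups $B_u$ with $u\ne v$ are integral, and they define values $z_u$. By (5.1) and (5.2) there is a $\zeta\in[0,1]$ such that, for each $g\in U(v)$, the vector $y_g$ has mass $\zeta$ on an assignment $\sigma_g^+$ and mass $1-\zeta$ on an assignment $\sigma_g^-$. Both agree with the $z_u$, and they give $v$ the values $a$ and $1-a$, respectively. Since $M_1>0$, some copy for $F_v$ is nonzero, so $a$ is the better value of $z_v$.

Let $x_g^\pm$ be the corresponding $x$-variables, and let $X_g=x_g^++x_g^-$. The last sum in $\Pi$ vanishes exactly when

$$X_g>0\ \Longrightarrow\ X_h=1\text{ for all } h \text{ after } g \text{ in } U(v). \tag{5.8}$$

We may vary $\zeta$ and the $x_g^\pm$ subject to $0\le x_g^+\le\zeta$ and $0\le x_g^-\le1-\zeta$, with the variables of $\pi$ determined by (5.1)–(5.4). The point stays in $Z$ as long as (5.8) and $\Phi(x)=0$ hold. In these coordinates

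$$f=\text{const}+\alpha\zeta+v\sum_{g\in U(v)}(x_g^--x_g^+),\qquad\alpha\le-40\nu+12\nu+26\nu<0.$$

The three terms in the bound on $\alpha$ come from the cost groups, the flag groups, and the shifts $\pm v$ on the copies. There are three cases.

*Some $x_g^-$ is positive.* Take the first such $g$. If an earlier group $h$ had $X_h>0$, then $\zeta\ge x_h^+>0$, whereas (5.8) and (5.7) would give $x_g^-=1$ and so $\zeta=0$. Thus earlier groups have $X_h=0$, and later groups are integral. If $x_g^+>0$, then (b) applies and $X_g\le\theta$. Whether or not $x_g^+>0$, we can decrease $x_g^-$ and stay in $Z$.

*All $x_g^-$ vanish and $\zeta<1$.* We can increase $\zeta$ without changing $x$.

*All $x_g^-$ vanish and $\zeta=1$.* Since $M_1>0$, there is a last $g$ with $X_g<1$. Earlier groups have $X_h=0$ by (5.8), and later groups are integral. We can increase $x_g^+$.

In each case $f$ decreases. □

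**Lemma 5.3.** *Every point of $Z$ with $M_1>\theta$ is simple.*

**Proof.** Since $\Phi(p)=0$ and $\theta<\sum p_\pi\le1$, exactly one pointer $\pi=(v,a)$ has $p_\pi>0$. The residuals of (5.4) for the other pointers are nonnegative. By Lemma 5.1(1), (5.4) holds and all variables of the other pointers vanish. The same lemma then gives (5.3).

For (5.1), let $T$ consist of the rows of the groups in $U(v)$. If $x$ has exactly one nonintegral component, add its row to $T$. By (a), (b) and Lemma 5.1(2), the residuals outside $T$ are sums of deviations of one sign, possibly all zero. Lemma 5.1(1) gives (5.1).

By (5.7) the groups outside $U(v)$ are now integral. The residuals of (5.2) for these groups are integers, so the two parts of Lemma 5.1 give (5.2). □

An assignment $z$ is *encoded* by the point in which $x_{g\sigma}=1$ when $\sigma$ agrees with $z$, and all other variables are zero. This point lies in $Z$.

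**Lemma 5.4.** *At a local minimizer of $f$ on $Z$, the vector $x$ encodes a stable assignment.*

**Proof.** By Lemmas 5.2 and 5.3 we have $M_1\le\theta$. Since $\Pi=0$, it follows that $M_j=0$ for $j\ge2$. Then $\sum x_{g\sigma}=3\nu-M_1$, so (a) and (b) give $x=\bar x-\xi$ with $\bar x$ binary, $\xi\ge0$ and $\sum\xi_{g\sigma}=M_1$. Lemma 5.1(2), applied to (5.1) and (5.2) with $T=\emptyset$, shows that $\bar x$ encodes an assignment $z$.

Let $Q$ be the set of feasible points with $x\le\bar x$, $M_1\le\theta$, and $M_j=0$ for $j\ge2$. It is a convex subset of $Z$ which contains our point, so our point minimizes $f$ on $Q$. On $Q$ the last two equations of (5.6) force $\bar x-x$ to be supported on the flag groups. Write $\xi_v$ for its mass on $F_v$, and $\gamma_v=\pm v$ for the coefficient of the variable of $F_v$ selected by $z$. Then

$$f=\text{const}-\sum_v\gamma_v\xi_v\quad\text{on } Q.$$

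For every $v$ and every $\mu\in(0,\theta]$, the set $Q$ contains a point with $\xi_v=M_1=\mu$. It is obtained by transferring mass $\mu$ of $F_v$ to its copy for the pointer $\pi=(v,a_v(z))$, with $p_\pi=\mu$ and $s_\pi=12\mu$.

Suppose that $M_1>0$ at our point. The $\gamma_v$ are distinct, so $\xi$ is concentrated on the node $v$ with the largest $\gamma_v$. We apply Lemma 5.1(1) four times.

- In (5.1) the residuals for $g\ne F_v$ are nonnegative. Hence (5.1) holds, and only $F_v$ has nonzero copies.
- In (5.2) the residuals for $g\ne F_v$ vanish. Hence (5.2) holds. The only nonzero copy is then the one for $\pi=(v,a_v(z))$ and the assignment that agrees with $z$.
- In (5.3) the residuals for the other pointers are nonpositive. Hence (5.3) holds.
- In (5.4) the residuals for the other pointers are now nonnegative. Hence (5.4) holds.

The point is therefore simple, contrary to Lemma 5.2. Thus $M_1=0$ and $x=\bar x$. Minimality on $Q$ gives $\gamma_v<0$ for all $v$, which says that $z$ is stable. □

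**Theorem 5.5.** *There is a constant $m_0$ for which the following problem is PLS-hard. Given an instance of (1.2) with $m=m_0$, in which each $q_i$ is concave and piecewise linear with at most three pieces, and given $x^0\in\Omega$, find a local minimizer $x^*$ with $q(x^*)\le q(x^0)$.*

**Proof.** We first make the penalty separable and concave. By (5.6),

$$\varphi\Big(\sum x_{g\sigma}\Big)=\varphi\Big(\sum M_j\Big),\qquad\varphi\Big(\sum p_\pi\Big)=\varphi(M_1),$$

and the arguments on the right lie in $[0,13]$. Thus $\Pi$ is the sum of the terms $\varphi(x_{g\sigma})$ and $\varphi(p_\pi)$, an affine function, and a fixed number of terms $\alpha\max\{0,h\}$ with $h$ affine.

If $\alpha<0$, introduce a variable $e=h$ with the concave cost $\alpha\max\{0,e\}$. If $\alpha>0$, introduce $e^+,e^-\ge0$ with $e^+-e^-=h$ and cost $\alpha e^+$. Give the new variables sufficiently wide finite bounds, and add slack variables in (5.6). This yields a polytope $\Omega$ with a fixed number $m_0$ of equations, and a separable concave penalty $\tilde\Pi\ge\Pi$.

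Equality holds exactly when $e^+=\max\{0,h\}$ for each term with $\alpha>0$. Hence the zero set of $\tilde\Pi$ is the graph of a continuous map on $Z$, and we identify it with $Z$.

Divide $\Omega$ into cells by choosing one linear piece for each variable. The vertices of the cells have polynomial length. We can therefore compute an $\eta>0$ of polynomial length such that, at each of these vertices, $\tilde\Pi$ is either zero or at least $\eta$. Choose $\Lambda$ of polynomial length so that $\Lambda\eta$ exceeds $\max_\Omega f-\min_\Omega f$. Let $q=f+\Lambda\tilde\Pi$, and let $x^0$ encode any assignment.

Let $x^*$ be a local minimizer with $q(x^*)\le q(x^0)$. It lies in the relative interior of a face of a cell. The function $q$ is affine on this face, and therefore constant on it. At each vertex of the face we then have $\Lambda\tilde\Pi\le f(x^0)-f<\Lambda\eta$, so $\tilde\Pi=0$. Since $\tilde\Pi$ is affine on the face, $x^*\in Z$.

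Thus $x^*$ is a local minimizer of $f$ on $Z$. By Lemma 5.4 it encodes a locally maximal cut. □

The proof of Theorem 5.5 uses the starting point and the kinks of the $q_i$, and its constant $m_0$ is large. It does not settle the piecewise linear problem without a starting point. Nor does it settle the case of arbitrary strictly concave differentiable terms with two constraints.
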